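# Sharp Growth Conditions for a Self-Adjusting Spectral Conjugate Gradient Method: Convergence on Quartics Bounded Below and Failure on a Sextic

Claude

*Autonomous unpublished manuscript*

Under the standard Wolfe conditions, the hybrid spectral conjugate gradient method of Qiu, Cui, Xue, and Yu is known to satisfy $\liminf\|g_k\|=0$ if the objective is bounded below and has a Lipschitz gradient near the level set. We replace the Lipschitz constant by two moduli that may grow at infinity, and we give an integral test on them that guarantees the same conclusion. The test is exact when the second modulus is positive. It covers every polynomial of degree at most four that is bounded below, and every nonlinear least squares problem with a Lipschitz Jacobian, without assuming bounded level sets or iterates. In contrast, on an explicit nonnegative polynomial of degree six, a suitable starting point and suitable Wolfe steps give $\|g_k\|\to\infty$.

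## 1. Introduction

We study the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

in which $f$ has a continuous gradient $g$. A spectral conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-\frac{1}{\delta_{k+1}}g_{k+1}+\beta_{k+1}d_k.\tag{2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $[a]_+=\max\{a,0\}$. The norm is Euclidean.

For $\delta_k=1$, Dai and Yuan [2] combined their parameter [1] with that of Hestenes and Stiefel to obtain the HSDY method,

$$\beta^{\rm HSDY}_{k+1}=\frac{\big[\min\{\|g_{k+1}\|^2,\ g_{k+1}^Ty_k\}\big]_+}{d_k^Ty_k}.\tag{3}$$

Yu [3] introduced a spectral version, S-HSDY. Drawing on the conjugacy condition of [5], Qiu, Cui, Xue, and Yu [4] then proposed the DS-HSDY method,

$$\beta_{k+1}=\frac{\big[\min\{\|g_{k+1}\|^2,\ g_{k+1}^Ty_k^*\}\big]_+}{\delta_{k+1}\,d_k^Ty_k^*},\qquad \delta_{k+1}=\frac{y_k^Ts_k}{\|s_k\|^2},\tag{4}$$

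where

$$y_k^*=y_k+\frac{[\vartheta_{k+1}]_+}{\|s_k\|^2}s_k,\qquad \vartheta_{k+1}=2(f_{k+1}-f_k)+(g_{k+1}+g_k)^Ts_k.\tag{5}$$

Their main result [4, Theorem 5] states that Wolfe steps give descent directions and

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{6}$$

It assumes that $f$ is bounded below and that $g$ is Lipschitz continuous near $\mathcal L=\{x: f(x)\le f_1\}$.

One Lipschitz constant for the whole level set is also assumed in [1, 2, 6, 7], and in the recent analysis of Dai–Yuan and hybrid parameters in [8], which allows unbounded level sets. The complexity results of [9], for a restarted method, and of [10], for exact line searches on strongly convex functions, likewise use a Lipschitz gradient. This hypothesis already fails for $(xy-1)^2$, the smallest matrix factorization problem. It cannot simply be ignored, since many gradient methods can diverge when the gradient is only locally Lipschitz [11, 12].

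Here we determine how fast the curvature may grow. Let $A,B:[0,\infty)\to[0,\infty)$ be nondecreasing. For all $r\ge0$ and all $x,x'\in\mathcal L$ with $\|x\|,\|x'\|\le r$, we require

$$\|y\|^2\le A(r)\,[y^Ts]_++B(r)^2\|s\|^2,\qquad s=x'-x,\quad y=g(x')-g(x).\tag{7}$$

The hypothesis of [4] gives (7) with $A=0$ and $B$ constant. For $f$ bounded below, we prove (6) whenever

$$\int_0^\infty\frac{dr}{\Phi(r)}=\infty,\qquad \Phi(r)=1+\big(rA(r)\big)^{1/3}+\big(rB(r)\big)^{1/2}.\tag{8}$$

Conversely, if $B(0)>0$ and the integral is finite, we construct a function with these moduli on which (6) fails.

For $A=0$, the integral is of the type introduced by Keller and Osserman for elliptic equations [13, 14], and it permits linear growth of $B$. The modulus $A$ may grow quadratically. This additional room is what admits quartic polynomials and least squares problems. The algorithm itself is that of [4].

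**Algorithm 1** (DS-HSDY method).

*Data.* Constants $0<\rho<\sigma<1$ and a point $x_1$. Put $d_1=-g_1$ and $k=1$.

*Step 1.* Terminate if $g_k=0$.

*Step 2.* Take any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$g_{k+1}^Td_k>\sigma g_k^Td_k,\qquad f_{k+1}-f_k\le\rho\alpha_kg_k^Td_k.\tag{9}$$

*Step 3.* Form $d_{k+1}$ from (2), (4), and (5), increase $k$ by one, and return to Step 1.

All our results also hold, with the same proofs, for S-HSDY ($y_k^*=y_k$) and HSDY ($y_k^*=y_k$, $\delta_k=1$).

Section 2 proves a self-adjusting property that needs no bound on the curvature. Section 3 derives the convergence theorem and its consequences. Section 4 shows that the integral test and the degree bound are sharp, and Section 5 concludes.

## 2. Self-Adjusting Property

From now on the gradients $g_k$ under consideration are nonzero. When $d_k$ is a descent direction, define

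$$u_k=\frac{d_k}{-g_k^Td_k},\qquad q_k=\|u_k\|^2,\qquad t_k=-g_k^Ts_k,\qquad l_k=-g_{k+1}^Tu_k.\tag{10}$$

Then $g_k^Tu_k=-1$, $s_k=t_ku_k$, and $y_k^Tu_k=1-l_k$. The conditions (9) become

$$l_k<\sigma,\qquad f_k-f_{k+1}\ge\rho t_k.\tag{11}$$

The strong Wolfe conditions require in addition that $l_k\ge-\sigma$.

The recursion for $q_k$ in the next lemma is a form of the identity of Dai and Yuan [1, 2], which is also used in [4].

**Lemma 2.** *Every $d_k$ generated by Algorithm 1 is a descent direction. There are numbers*

$$0\le\lambda_k\le\min\Big\{1,\frac{\|y_k\|}{\|g_{k+1}\|}\Big\},\qquad \xi_k=\frac{\lambda_k}{\lambda_k+(1-\lambda_k)(1-l_k)}\in[0,1]\tag{12}$$

*such that*

$$u_{k+1}=\xi_ku_k-(1-\xi_kl_k)\frac{g_{k+1}}{\|g_{k+1}\|^2},\tag{13}$$

$$q_{k+1}=\xi_k^2\Big(q_k-\frac{l_k^2}{\|g_{k+1}\|^2}\Big)+\frac1{\|g_{k+1}\|^2}.\tag{14}$$

*If $l_k\ge-1$, then*

$$\lambda_k=\Big[\min\Big\{1,\ 1-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2}\Big\}\Big]_+.\tag{15}$$

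*Proof.* The direction $d_1$ is a descent direction. Suppose that $d_k$ is one. Drop the index $k$ and write $g=g_{k+1}$. By (11), $s^Ty=t(1-l)>0$, so $\delta_{k+1}>0$. Since $y^*=y+\tau s$ with $\tau\ge0$, we have $s^Ty^*\ge s^Ty$. Put

$$\lambda=\frac{[\min\{\|g\|^2,g^Ty^*\}]_+}{\|g\|^2}\cdot\frac{s^Ty}{s^Ty^*}\in[0,1].$$

The inequality

$$\|y^*\|\,s^Ty\le(\|y\|+\tau\|s\|)\,s^Ty\le\|y\|\,s^Ty^*$$

gives $\lambda\le\|y\|/\|g\|$. By (2) and (4),

$$\delta_{k+1}d_{k+1}=-g+\frac{\lambda\|g\|^2}{1-l}u,\qquad -\delta_{k+1}g^Td_{k+1}=\|g\|^2\,\frac{\lambda+(1-\lambda)(1-l)}{1-l}>0.$$

Thus $d_{k+1}$ is a descent direction. Dividing the first equation by the second gives (13), and taking squared norms gives (14).

Finally, $\vartheta_{k+1}=-2(f_k-f_{k+1})-t(1+l)$ is negative when $l\ge-1$. In that case $y^*=y$, which gives (15). □

The self-adjusting theorems of [4, 6] give sufficient descent at most iterations when the gradient norms are bounded above and away from zero. We instead count the iterations at which the gradient changes substantially. The underlying idea, that a small change of gradient damps the previous direction, comes from Property (\*) of Gilbert and Nocedal [7]. Put

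$$\eta=\frac{1-\sigma}{6}.$$

**Theorem 3.** *Consider Algorithm 1, and let $\varepsilon_1\ge\dots\ge\varepsilon_{N+1}>0$ satisfy $\varepsilon_k\le\|g_k\|$. Call an index $k\le N$ active if*

$$\|y_k\|^2>\eta\,\varepsilon_{k+1}^2(1-l_k),\tag{16}$$

*and let $p_k$ be the number of active indices smaller than $k$. Then*

$$\varepsilon_k^2q_k\le1+p_k\quad(k\le N+1),\qquad p_{N+1}\ge N/2.\tag{17}$$

*Proof.* Fix $k\le N$ and write

$$\varepsilon=\varepsilon_{k+1},\quad G=\|g_{k+1}\|,\quad a=1-l_k>1-\sigma,\quad Q=\varepsilon^2q_k,\quad Q^+=\varepsilon^2q_{k+1}.$$

The bracket in (14) is nonnegative by the Cauchy–Schwarz inequality. Hence

$$Q^+\le\xi_k^2Q+1,\qquad Q^+\le Q-a(a-2)\frac{\varepsilon^2}{G^2}.\tag{18}$$

In particular, $Q^+\le Q+1$ always holds.

We claim that $Q^+\le Q-1$ if $k$ is not active. In that case $a^2\le\|y_k\|^2q_k\le\eta aQ$, so $Q>6$.

If $\lambda_k\le a/(1+a)$, then $\xi_k\le1/2$, and $Q^+\le Q/4+1\le Q-1$.

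If $\lambda_k>a/(1+a)$, then (12) gives

$$\varepsilon^2\le G^2\le\frac{\|y_k\|^2}{\lambda_k^2}\le\eta\varepsilon^2\frac{(1+a)^2}{a}.$$

Therefore $(1+a)^2/a\ge6/(1-\sigma)$. The left side is less than $4/(1-\sigma)$ for $1-\sigma<a\le1$, and at most $16/3$ for $1\le a\le3$. So $a>3$, and

$$a(a-2)\frac{\varepsilon^2}{G^2}\ge\frac{a^2(a-2)}{\eta(1+a)^2}>6\cdot\frac9{16}>1.$$

The second inequality in (18) now proves the claim.

Since $\varepsilon_1^2q_1\le1$ and $\varepsilon_k$ is nonincreasing, induction yields

$$0<\varepsilon_k^2q_k\le1+p_k-(k-1-p_k).$$

This gives the first part of (17). For $k=N+1$ it gives $2p_{N+1}>N-1$, which is the second part. □

The factor $1-l_k$ in (16) matters because the standard Wolfe conditions do not bound it above. It will cancel the same factor in $y_k^Ts_k$ when we apply (7).

## 3. Global Convergence

The analysis rests on the following hypothesis.

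*Assumption 1.* (i) The function $f$ is continuously differentiable and $\Delta=f_1-\inf f$ is finite.

(ii) Inequality (7) holds with nondecreasing $A,B:[0,\infty)\to[0,\infty)$.

By (i), steps satisfying (9) exist. By (11), all iterates lie in $\mathcal L$ and

$$\sum_kt_k\le\Delta/\rho.\tag{19}$$

The next lemma takes the place of the Zoutendijk condition.

**Lemma 4.** *Let Assumption 1 hold. In the setting of Theorem 3, if $k$ is active and $r\ge\max\{\|x_k\|,\|x_{k+1}\|\}$, then*

$$t_k\Big(A(r)+B(r)\sqrt{1+p_k}\Big)\ge\frac\eta2\,\varepsilon_{k+1}^2.\tag{20}$$

*Proof.* Write $\varepsilon=\varepsilon_{k+1}$ and $a=1-l_k>\eta$. By (16) and (7),

$$\eta\varepsilon^2a<A(r)t_ka+B(r)^2t_k^2q_k.$$

Thus either $A(r)t_k>\eta\varepsilon^2/2$, or

$$B(r)t_k\,\varepsilon\sqrt{q_k}>\varepsilon^2\sqrt{\eta a/2}\ge\eta\varepsilon^2/2.$$

Since $\varepsilon^2q_k\le1+p_k$ by (17), both cases give (20). □

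We can now prove the main convergence result.

**Theorem 5.** *Let Assumption 1 and (8) hold. Then Algorithm 1 generates descent directions, and it either terminates at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Descent was shown in Lemma 2. Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Theorem 3 with $\varepsilon_k\equiv\varepsilon$ shows that $p_k\to\infty$. Define

$$R_1=\|x_1\|,\qquad R_{k+1}=R_k+\frac{t_k\sqrt{1+p_k}}{\varepsilon}.$$

Since $\|s_k\|=t_k\sqrt{q_k}$, it follows from (17) that $\|x_k\|\le R_k$. For an active $i<k$, Lemma 4 with $r=R_k$ gives

$$\frac{\eta\varepsilon}2\sqrt{1+p_i}\le(R_{i+1}-R_i)\Big(A(R_k)+B(R_k)\sqrt{1+p_i}\Big).$$

As $i$ runs through these indices, $1+p_i$ runs through $1,\dots,p_k$. Summing and using $\sum_{j=1}^p\sqrt j\ge\frac23p^{3/2}$, we obtain

$$\frac{\eta\varepsilon}3\,p_k^{3/2}\le R_kA(R_k)+R_kB(R_k)\sqrt{p_k}.$$

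One of the two terms on the right is at least half of the left side. Hence, for a constant $C$ independent of $k$,

$$\sqrt{1+p_k}\le C\,\Phi(R_k).\tag{21}$$

The function $\Phi$ is finite and nondecreasing, so $R_k\to\infty$. Moreover,

$$t_k=\frac{\varepsilon(R_{k+1}-R_k)}{\sqrt{1+p_k}}\ge\frac\varepsilon C\int_{R_k}^{R_{k+1}}\frac{dr}{\Phi(r)}.$$

By (8), $\sum t_k=\infty$, contrary to (19). □

We recall two standard facts. If $h$ is convex on a Euclidean space and has a $K$-Lipschitz gradient, then [15, Theorem 2.1.5]

$$\|\nabla h(a)-\nabla h(b)\|^2\le K(\nabla h(a)-\nabla h(b))^T(a-b).\tag{22}$$

If $h$ is also bounded below, one gradient step with stepsize $1/K$ shows that $\|\nabla h\|^2\le2K(h-\inf h)$.

**Corollary 6.** *The conclusion of Theorem 5 holds from every starting point in each of the following cases.*

*(a) $f=h\circ F$, where $F:\mathbb R^n\to\mathbb R^m$ has a globally Lipschitz Jacobian, and $h$ is convex, bounded below, and has a globally Lipschitz gradient.*

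*(b) $f$ is bounded below and has a globally Lipschitz derivative of order one, two, or three. In particular, $f$ may be any polynomial of degree at most four that is bounded below.*

*Proof.* It suffices to verify (7) with $A(r)=C(1+r)^2$ and $B(r)=C(1+r)$, since then $\Phi(r)=O(1+r)$. Let $x,x',s,y,r$ be as in (7).

(a) Let $K$ be a Lipschitz constant of both $\nabla h$ and the Jacobian $J$. The vectors $v=\nabla h(F(x))$ and $v'=\nabla h(F(x'))$ have norm at most $D=(2K(f_1-\inf h))^{1/2}$. Put $\bar J=\int_0^1J(x+\tau s)\,d\tau$, so that $F(x')-F(x)=\bar Js$. Then

$$y=\bar J^T(v'-v)+e,\qquad e=(J(x')-\bar J)^Tv'+(\bar J-J(x))^Tv,$$

and $\|e\|\le KD\|s\|$. By (22),

$$\|v'-v\|^2\le K(y-e)^Ts\le K[y^Ts]_++K^2D\|s\|^2.$$

Now use $\|y\|^2\le2\|\bar J\|^2\|v'-v\|^2+2\|e\|^2$ and $\|\bar J\|\le\|J(0)\|+Kr$.

(b) For orders one and two, take $A=0$ and $B=C(1+r)$. Suppose that the third derivative is $K$-Lipschitz, and normalize $\inf f=0$. We use the classical observation that nonnegativity limits negative curvature. For a unit vector $v$, Taylor's formula gives

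$$0\le f(z+v)+f(z-v)\le2f(z)+v^T\nabla^2f(z)v+K/12.\tag{23}$$

Put $m=3\Delta+K$. Choose $L=C(1+r)^2\ge\max\{1,m\}$ so that $\|\nabla^2f\|\le L$ on the ball of radius $r+1$.

First let $\|s\|\le1$, and let $\bar f$ be the maximum of $f$ on $[x,x']$. By (23), $\bar f\le\Delta+(2\bar f+K/12)/8$, so $2\bar f+K/12\le m$. Thus $y=Hs$, where the averaged Hessian $H$ has its spectrum in $[-m,L]$. Since $(LI-H)(H+mI)\succeq0$,

$$\|y\|^2\le(L-m)\,y^Ts+Lm\|s\|^2\le L[y^Ts]_++Lm\|s\|^2.$$

Now let $\|s\|>1$. Moving a distance $L^{-1/2}$ from $x$ against the gradient gives $0\le\Delta-L^{-1/2}\|g(x)\|+1/2$. The same holds at $x'$. Therefore

$$\|y\|^2\le(2\Delta+1)^2L\|s\|^2.\qquad\square$$

Case (a) includes $f=\frac12\|F\|^2$ with quadratic $F$. It therefore covers unregularized low-rank matrix factorization, completion, and sensing in factored form.

When the moduli are constant, the same lemmas give rates.

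**Corollary 7.** *Let Assumption 1 hold with constant $A$ and $B$. If $\|g_k\|\ge\varepsilon$ for all $k\le N+1$, then*

$$N\le4AT+2B^2T^2,\qquad T=\frac{2\Delta}{\rho\eta\varepsilon^2}.$$

*In particular, $N\le8L\Delta/(\rho\eta\varepsilon^2)$ if $f$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^n$. If such an $f$ is $\mu$-strongly convex, then for every $N$ before termination,*

$$f_{N+1}-\inf f\le\Delta\,(1+\rho\eta\mu/L)^{-N/2}.$$

*Proof.* Take $\varepsilon_k\equiv\varepsilon$ and $p=p_{N+1}\ge N/2$. Summing (20) and using (19) gives

$$p\le T(A+B\sqrt p)\le AT+\tfrac12B^2T^2+\tfrac12p,$$

which proves the first bound. In the convex case, (22) allows $A=L$ and $B=0$.

In the strongly convex case, take $\varepsilon_k^2=2\mu(f_k-\inf f)\le\|g_k\|^2$. By (11) and (20), each active step divides $f_k-\inf f$ by at least $1+\rho\eta\mu/L$. At least $N/2$ steps are active. □

## 4. Sharpness Results

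In this section the iterates are written as $X_k$, and $x,y,z$ serve as coordinates. We first show that (8) cannot be weakened. The strategy of prescribing the iterates and then interpolating a function goes back to Powell [16]. The iterates below zigzag across a valley, as in the nonsmooth examples of [17].

**Theorem 8.** *Let $0<\rho<\sigma<1$. Let $A,B:[0,\infty)\to[0,\infty)$ be nondecreasing, with $B(0)>0$ and $\int_0^\infty dr/\Phi(r)<\infty$. Then there is an $f\in C^\infty(\mathbb R^2)$, bounded below and satisfying (7) on the whole plane, for which some run of Algorithm 1 has $\inf_k\|g_k\|>0$. Every step of this run satisfies the strong Wolfe conditions.*

*Proof.* Multiplying $f$ by a positive constant does not change the possible sequences of iterates. We may therefore assume $B\ge1$, and it suffices to obtain (7) up to a constant factor. The symbols $\lesssim$ and $\asymp$ hide constants independent of $k$ and of the point.

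*Step 1: smoothing the moduli.* Extend $A$ and $B$ to negative arguments by their values at $0$. With $K(\tau)=1/(\pi\cosh\tau)$, define the convolutions

$$a=K*\frac1{A+B},\qquad b=K*\frac1B.$$

They are smooth and nonincreasing, and $0<a\le b\le1$. Since $|K'|,|K''|\le K$, we have $|a'|,|a''|\le a$ and $|b'|\le b$. In particular, $a$ and $b$ vary by bounded factors on intervals of bounded length. For $x\ge0$,

$$\frac1{2(A+B)(x)}\le a(x)\le\frac1{(A+B)(x/2)}+e^{-x/2},\tag{24}$$

and the same holds for $b$ with $B$ in place of $A+B$.

Let $\Psi(x)=(x/a(x))^{1/3}+(x/b(x))^{1/2}$. By (24), $\Psi(x)\gtrsim\min\{\Phi(x/2),e^{x/6}\}$ for $x\ge1$. Hence $\int_1^\infty dx/\Psi(x)<\infty$.

*Step 2: directions and gradients.* Let $\theta=\max\{\rho,1/2\}$, so that $0\le2\theta-1<\sigma$. Fix a large $U_1$, put $e_1=\theta$, and define

$$l_k=\theta-e_k,\qquad v_{k+1}=\frac\theta{U_k},\qquad U_{k+1}=U_k+\frac{(1-l_k)v_{k+1}}{1+v_{k+1}^2},\qquad e_{k+1}=1-v_{k+1}U_{k+1}.$$

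Then $e_{k+1}=1-\theta-(1-l_k)v_{k+1}^2/(1+v_{k+1}^2)$. For large $U_1$, induction gives

$$0\le l_k<\sigma,\qquad \tfrac12(1-\theta)\le e_k\le1,\qquad U_{k+1}-U_k\asymp1/U_k,\qquad U_{k+1}\le2U_k.$$

Set

$$u_k=(U_k,-(-1)^ke_k),\qquad g_1=-u_1/\|u_1\|^2,\qquad g_k=(-v_k,(-1)^k)\quad(k\ge2).$$

Then $g_k^Tu_k=-1$, $g_{k+1}^Tu_k=-l_k$, and $g_{k+1}^Tg_k\le0$. For $k=1$, the last relation follows from $l_1=0$. Furthermore,

$$u_{k+1}=u_k-(1-l_k)\frac{g_{k+1}}{\|g_{k+1}\|^2},\tag{25}$$

because both sides have the same first component and the same inner product with $g_{k+1}$.

*Step 3: iterates.* Put $x_1=0$ and $\zeta_1=\zeta_2$, where

$$\zeta_{k+1}=\min\Big\{a(x_k),\frac{b(x_k)}{U_k}\Big\},\qquad t_k=\frac{\zeta_k+\zeta_{k+1}}{e_k},\qquad x_{k+1}=x_k+t_kU_k.$$

The sequence $\zeta_k$ is nonincreasing, and the points $X_k=(x_k,(-1)^k\zeta_k)$ satisfy $X_{k+1}=X_k+t_ku_k$. The lengths $D_k=x_{k+1}-x_k$ satisfy $D_k\lesssim U_k\zeta_k\le2$. Consequently,

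$$a(x_k)\le D_k\lesssim\min\{U_ka(x_k),\,b(x_k)\}.$$

The lower bound shows that $x_k\to\infty$. The upper bound gives

$$\int_{x_k}^{x_{k+1}}\frac{dx}a\lesssim U_k\lesssim U_{k+1}^3-U_k^3,\qquad \int_{x_k}^{x_{k+1}}\frac{dx}b\lesssim1\lesssim U_{k+1}^2-U_k^2.$$

Summing, and using the monotonicity of $a$ and $b$, we get $U_k\gtrsim\Psi(x_{k+1}/2)$. Therefore

$$\sum_{k\ge2}t_k=\sum_{k\ge2}\frac{D_k}{U_k}\lesssim\int_{x_2}^\infty\frac{dx}{\Psi(x/2)}<\infty.\tag{26}$$

*Step 4: the function.* Let $\chi$ be smooth and nondecreasing on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. By the interpolant of a sequence $(w_k)$ we mean the function equal to $w_1$ for $x\le0$ and to

$$w_k+(w_{k+1}-w_k)\chi\big((x-x_k)/D_k\big)\quad\text{on }[x_k,x_{k+1}].$$

Put $v_1=v_2$ and $\gamma_k=[a(x_k)-\zeta_k]_+$. Let $v,\gamma,c$ be the interpolants of $v_k$, $\gamma_k$, and $-(-1)^k\gamma_k$, respectively.

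If $\gamma_j>0$, the minimum defining $\zeta_j$ is attained by its second entry. It follows that $D_k\ge U_k\zeta_j\ge b(x_k)$ for the intervals adjacent to $x_j$. So on each interval either $c=\gamma=0$ or $D_k\ge b(x_k)$. Hence

$$|c'|+|\gamma'|\lesssim1,\qquad |c''|+|\gamma''|\lesssim a/b^2,\qquad 0\le-v'\lesssim1/a.\tag{27}$$

Choose a smooth convex $h$ with $h(\tau)=|\tau|$ for $|\tau|\ge1$, and define

$$f_0(x,z)=\int_x^\infty v+a(x)h(\tau)-\gamma(x),\qquad \tau=\frac{z-c(x)}{a(x)}.$$

The integral is finite by (26), since $v_kD_k\le2t_k$. Also $f_0\ge-1$.

At $X_k$ we have $(-1)^k\tau\ge1$ and $c'=\gamma'=0$. Thus

$$\nabla f_0(X_k)=(-v_k,(-1)^k),\qquad f_0(X_k)=\int_{x_k}^\infty v+\zeta_k.$$

In particular, $f_0(X_k)-f_0(X_{k+1})\ge v_{k+1}D_k=\theta t_k$.

Obtain $f$ by adding to $f_0$ a smooth function, supported in a small disc about $X_1$, that keeps the value at $X_1$ and changes the gradient there to $g_1$. All steps now satisfy (11) with $0\le l_k<\sigma$. By (15), $\lambda_k=\xi_k=1$. Comparing (13) with (25) shows inductively that $(X_k)$ is a run of Algorithm 1. It has $\|g_k\|\ge1$ for $k\ge2$.

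*Step 5: verification of (7).* With $\nu=(-c'-\tau a',1)^T$, differentiation gives

$$\nabla f_0=\big(-v+a'(h-\tau h')-c'h'-\gamma',\ h'\big),$$

$$\nabla^2f_0=\Big[\frac{h''}a\nu\nu^T+\operatorname{diag}(-v',0)\Big]+\operatorname{diag}\big(a''(h-\tau h')-c''h'-\gamma'',\,0\big).$$

Both $h''$ and $h-\tau h'$ vanish for $|\tau|\ge1$. By (27), $\nabla f$ is bounded and

$$\nabla^2f=P+E,\qquad P\succeq0,\qquad \|P\|\lesssim1/a,\qquad \|E\|\lesssim a/b^2.$$

Here the compactly supported correction has been included in $E$.

Take two points of norm at most $r$, with difference $s$ and gradient difference $y$. If $\|s\|\ge1$, then $\|y\|^2\lesssim B(r)^2\|s\|^2$. If $\|s\|<1$, then $y=(\bar P+\bar E)s$, where the averages over the segment obey the same bounds with $a$ and $b$ evaluated at one endpoint. Since $a\le b$,

$$\|y\|^2\lesssim\frac{s^T\bar Ps}a+\frac{a^2}{b^4}\|s\|^2\lesssim\frac{[y^Ts]_+}a+\frac{\|s\|^2}{b^2}.$$

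By (24), $1/a\le2(A+B)(r)$ and $1/b\le2B(r)$. The resulting term $CB(r)[y^Ts]_+$ is at most $\frac12\|y\|^2+\frac12C^2B(r)^2\|s\|^2$ and can be absorbed. This proves (7) up to a constant factor. □

For example, with $A=(1+r)^\alpha$, $B=(1+r)^\beta$, and $\alpha,\beta\ge0$, convergence is guaranteed exactly when $\alpha\le2$ and $\beta\le1$.

The function just constructed is fitted to its iterates, so it does not show that the method can fail on a polynomial. Polynomial counterexamples are known for the BFGS method [18, 19]. For Algorithm 1 we give one of the smallest possible degree.

**Theorem 9.** *Let $0<\rho<\sigma<1$ and*

$$f(x,y,z)=(xy^2-1)^2+(1+y)^2+(x^2z)^2.\tag{28}$$

*There are a starting point and steps satisfying (9) for which Algorithm 1 gives $\|g_k\|\asymp k^{1/26}$ as $k\to\infty$. If $\sigma>1/3$, the steps can be chosen to satisfy the strong Wolfe conditions.*

The iterates will follow the curve $xy^2=1$ to infinity and cross the plane $z=0$ at every step after the first. Their oscillation about the curve is damped by modulating the steplength, in the way that a swing is slowed by varying its length.

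*Proof.* The symbols $O$, $o$, $\sim$, and $\asymp$ refer to $x\to\infty$ and are uniform over the states considered. We write $\approx$ for equality up to a factor $1+O(x^{-1/2})$.

*Step 1: the valley.* Let $P=(xy^2-1)^2+(1+y)^2$ and

$$\phi=P_y=4xy(xy^2-1)+2(1+y).$$

Then

$$2xP_x=y(\phi-2-2y),\qquad P_{yy}=12x^2y^2-4x+2,\qquad P_{xy}=8xy^3-4y.$$

In the strip $\Omega=\{y>0,\ \frac12\le xy^2\le2\}$ we have $P_{yy}>0$. For large $x$, each value $\phi\in[-1,1]$ is therefore attained at exactly one point $y=Y(x,\phi)$ of the strip, and $Y$ is continuous. At such a point $xy^2\approx1$. This relation implies

$$y\approx x^{-1/2},\qquad P_{yy}\approx8x,\qquad P_{xy}\approx4x^{-1/2},\qquad P=1+2x^{-1/2}+O(x^{-1}).\tag{29}$$

If also $\phi=O(x^{-1/2})$, then $P_x\approx-x^{-3/2}$.

*Step 2: admissible states.* Fix $\theta\in(\rho,\sigma)$. Choose $\omega\in(0,1/6]$ so small that

$$I=\{w>0:|w^2-\theta^2|\le2\omega\theta^2\}\subset(\rho,\sigma).$$

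If $\sigma>1/3$, choose $\theta$ and $\omega$ so that also $\min I>(1-\sigma)/2$.

A state is a point $X=(x,y,z)$ together with a vector $u=(U,V,Z)$ such that $g(X)^Tu=-1$. Define

$$w=\frac U{x^{3/2}},\qquad M=V+\frac w2,\qquad N=\frac{\sqrt3\,\theta}4x^{5/4}\phi,\qquad G=|f_z|=2x^4|z|,$$

$$\kappa=1+\omega NM,\qquad \Gamma=\Big(\frac{4(1-w)^2x^{1/2}}{3\theta^2\kappa}\Big)^{1/4},$$

$$S=N^2+M^2,\qquad H=S-\frac\omega4NM(M^2-N^2).$$

For a sufficiently large constant $x_0$, call the state admissible if

$$x\ge x_0,\quad (x,y)\in\Omega,\quad w\in I,\quad S\le2,\quad H\le1,\quad |G/\Gamma-1|\le x^{-1/4}.\tag{30}$$

An admissible state has

$$|\kappa-1|\le\omega,\qquad \phi=O(x^{-5/4}),\qquad V=O(1),\qquad \|g\|\sim G\sim\Gamma\asymp x^{1/8}.$$

It also has $f_x=P_x+G^2/x^5\approx-x^{-3/2}$.

*Step 3: a Wolfe step from an admissible state.* The equation $g^Tu=-1$ gives $f_zZ=-(1-w)+o(1)$. So $Z$ and $z$ have opposite signs, and $|Z|\sim(1-w)/\Gamma$. Choose $t>0$ so that $X^+=X+tu$ has

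$$z^+=-\operatorname{sign}(z)\,\frac{\Gamma}{2x^4}.$$

Then

$$t\sim\frac{\Gamma^2}{(1-w)x^4}\asymp x^{-15/4},\qquad x^+-x\asymp x^{-9/4},\qquad G^+=\Gamma\,(x^+/x)^4.\tag{31}$$

Along the segment, $xy^2$ changes by $O(tx^{1/2})$. Hence the segment stays in $\Omega$ and (29) remains valid. The derivative of $\phi$ along $u$ is

$$P_{yy}V+P_{xy}U=8xM+O(x^{1/2}).\tag{32}$$

It follows that $\phi=O(x^{-5/4})$ and $P_xU+\phi V=-w+o(1)$ on the whole segment. At both endpoints $x^4z^2\sim\Gamma^2/(4x^4)\asymp t$, so this term changes by $o(t)$. Consequently,

$$f(X)-f(X^+)=t\,(w+o(1)),\qquad l=-(g^+)^Tu=2w-1+o(1),$$

$$(g^+)^Tg=-GG^++o(1)<0.$$

Since $I$ is a compact subset of $(\rho,\sigma)$, the conditions (11) hold and $l>-1$. If $\sigma>1/3$, our choice of $I$ also gives $l>-\sigma$. By (15) and (13), the next normalized direction is

$$u^+=u-\nu g^+,\qquad \nu=\frac{1-l}{\|g^+\|^2}\sim\frac{2(1-w)}{\Gamma^2}\sim\frac32\theta^2\kappa\,x^{7/2}t.\tag{33}$$

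*Step 4: the new state is admissible.* Put $h=2\sqrt3\,\theta x^{9/4}t\asymp x^{-3/2}$, and note that $tx^{1/2}=o(h)$. From (31)–(33),

$$w^+-w=\tfrac32tx^{1/2}\big(\theta^2\kappa-w^2+o(1)\big),\tag{34}$$

$$N^+-N=h\,(M+o(1)),\qquad M^+-M=-h\,(\kappa N+o(1)).\tag{35}$$

The increment (34) tends to zero, and it points toward $\theta$ whenever $|w^2-\theta^2|\ge\frac32\omega\theta^2$. Hence $w^+\in I$.

A direct calculation gives

$$M\frac{\partial H}{\partial N}-\kappa N\frac{\partial H}{\partial M}=-\frac\omega4S^2+\frac{\omega^2}4N^3M(3M^2-N^2).$$

For $S\le2$ we have $|N^3M(3M^2-N^2)|\le3S^2$, so the right side is at most $-\omega S^2/8$. By (35),

$$H^+-H\le h\,\big(-\omega S^2/8+o(1)\big).$$

Also $|H-S|\le\omega/2\le1/12$. If $H\ge1/2$, then $S\ge5/12$ and $H^+<H$. If $H<1/2$, then $H^+\le1$ because $h=o(1)$. In both cases $S\le13/12$, so $S^+\le2$.

Finally, (31), (34), and (35) give $\Gamma^+/\Gamma=1+O(h)$. Thus $G^+/\Gamma^+=1+O(x^{-3/2})$. All conditions in (30) hold for $(X^+,u^+)$.

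*Step 5: the first iteration.* It remains to reach an admissible state from a steepest descent direction. Let $m=\theta^{-1/3}>1$, take $x_1$ large, and define $X_2$ by

$$x_2=m^2x_1,\qquad y_2=Y(x_2,0),\qquad 2x_2^4z_2=\Big(\frac{4(1-\theta)^2x_2^{1/2}}{3\theta^2}\Big)^{1/4}.$$

For $(\phi,\zeta)$ in the square $[-x_1^{-2},x_1^{-2}]^2$, let

$$X_1=(x_1,y_1,z_1)=\big(x_1,\ Y(x_1,\phi),\ \zeta/(2x_1^4)\big).$$

At this point $(f_y,f_z)=(\phi,\zeta)$ and $f_x\approx-x_1^{-3/2}$. The continuous map

$$(\phi,\zeta)\longmapsto\frac{f_x(X_1)}{x_2-x_1}\,(y_2-y_1,\ z_2-z_1)$$

has values of size $O(x_1^{-3})$, so it sends the square into itself. By Brouwer's theorem it has a fixed point. For the corresponding $X_1$, the gradient $g_1$ is a negative multiple of $X_2-X_1$. Thus $X_2=X_1+t_1u_1$ with $u_1=-g_1/\|g_1\|^2$, and

$$U_1\approx x_1^{3/2},\qquad t_1\approx(m^2-1)x_1^{-1/2},\qquad V_1=-\frac1{m(m+1)}+o(1),\qquad Z_1=O(x_1^{-3}).$$

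Using (29), we find

$$l_1=\theta+o(1),\qquad \frac{f(X_1)-f(X_2)}{t_1}=\frac2{m(m+1)}+o(1).$$

Since $2/(m(m+1))>m^{-3}=\theta$, this is a strong Wolfe step.

Moreover, $g_2^Tg_1=O(x_1^{-2})$, so (15) and (12) give $\xi_1=1-O(x_1^{-2})$. By (13), the state $(X_2,u_2)$ has

$$w\approx\theta,\qquad N=0,\qquad M=\frac\theta2-\frac1{m(m+1)}+o(1),\qquad G\approx\Gamma.$$

In particular $H=S=M^2<1$, and the state is admissible for large $x_1$.

Steps 3 and 4 now produce an infinite run of admissible states. By (31), $x_{k+1}^{13/4}-x_k^{13/4}\asymp1$. Hence $x_k\asymp k^{4/13}$ and $\|g_k\|\asymp x_k^{1/8}\asymp k^{1/26}$. □

No polynomial of degree five is bounded below. Corollary 6 and Theorem 9 therefore show that convergence is guaranteed for all polynomials of degree at most $d$ that are bounded below, in all dimensions, if and only if $d\le5$. Since (28) is a sum of squares, they also show that for least squares problems the guarantee holds with quadratic residuals and fails with cubic ones.

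## 5. Conclusion

For objectives that are bounded below, the Lipschitz hypothesis in the convergence theorem of [4] can be replaced by (7) and the integral test (8), with no change to the algorithm or its line search. The test is exact when $B(0)>0$. Six is the smallest degree of a polynomial, bounded below, on which the method can fail.

As in [4], convergence is meant in the sense of (6). The counterexamples use specially chosen Wolfe steps, so they do not assert that a particular line search routine fails. We have not settled the case of a Lipschitz fourth derivative, or that of sextic polynomials in two variables.
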